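# Sharp Dimension-Free Convergence Rates for a Family of Multi-Step Subgradient Methods on Uniformly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how fast the multi-step relaxation subgradient methods of Tovbis et al. can converge in high dimension. The line search is exact, the restart parameters are fixed in advance, and the function is uniformly convex of degree $p\ge2$ with bounded subgradients on the initial level set. Under the best choice of parameters, the worst-case error after $N$ iterations has exact order $N^{-1/(2(p-1))}$. On strongly convex functions this is $N^{-1/2}$, whereas optimal methods attain $N^{-1}$. For each individual restart schedule, the worst-case error at the restart points is found up to a constant factor if $p>2$ and up to a logarithm if $p=2$. The lower bound uses a continuously differentiable function of at most $N+2$ variables, which depends on $N$ and on the schedule. Under exact line search and prescribed restarts, it also applies to four classical conjugate gradient methods and to limited-memory BFGS with any fixed memory.

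**Keywords:** relaxation subgradient method; conjugate subgradients; Kaczmarz algorithm; restarts; lower complexity bound

**MSC:** 90C25; 90C30; 90C60

## 1. Introduction

Relaxation subgradient methods go back to Wolfe [1] and Lemaréchal [2]. Krutikov and Petrova [3] obtained the descent direction by applying the Kaczmarz algorithm to a system of subgradient inequalities, and Krutikov and Vershinin [4] added an orthogonalization step. Tovbis et al. [5] placed both methods in one family. They proved that its inequality solver is finite on separable sets and that the minimization method coincides with the conjugate gradient method (CGM) on quadratics. They also proved convergence on strictly convex functions with bounded level sets, under suitable restarts. That proof uses compactness, so it gives no iteration count and does not indicate which restart parameters are best.

Several related methods have been analyzed. Wolfe [1] estimated the rate of his own algorithm, which has a different step rule. Bethke, Griewank and Walther [6] showed that a semismooth version can converge only to stationary points. Powell [7] explained why the Fletcher–Reeves method may be slow without restarts. Das Gupta et al. [8] obtained worst-case estimates for nonlinear CGMs on smooth strongly convex functions.

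For non-smooth convex functions, Asl and Overton proved that scaled limited-memory BFGS (L-BFGS) with one stored pair can fail [9], and they studied larger memories experimentally [10]. Xie [11] gave counterexamples for full BFGS with an inexact line search. None of these works gives the rate of a restarted method on Lipschitz strongly convex functions.

On Lipschitz uniformly convex functions of degree $p$, the optimal dimension-free complexity is of order $\epsilon^{-2(p-1)/p}$ [12,13]. To our knowledge, this general bound was also the best lower bound available for the family of [5] on that class.

The aim of this work is to find the true complexity of the family. With exact line search and the best restart parameters fixed in advance, it is of order $\epsilon^{-2(p-1)}$, **the $p$-th power of the optimal complexity**. In the strongly convex case the family thus needs order $\epsilon^{-2}$ iterations instead of $\epsilon^{-1}$. No rule for its orthogonalization parameter changes this order. The lower bound extends to classical CGMs and to L-BFGS with prescribed restarts. It allows the dimension to grow with $N$ and places no bound on the Lipschitz constant of the gradient.

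The upper bound adapts Novikoff's perceptron argument [14] to a moving point. The lower bound uses two standard devices: introducing new orthogonal directions as the method proceeds [12], and prescribing a trajectory before interpolating a function through it [15]. The main work is to construct a trajectory that can be continued through any number of restarts.

Section 2 states the problem, and Section 3 proves the upper estimate. Section 4 describes the methods covered by the lower estimate, for which Section 5 constructs the function. Section 6 derives the rates, and Section 7 concludes.

## 2. The Problem Formulation

We minimize a convex function $f:\mathbb R^n\to\mathbb R$ by the iterations

$$x_{k+1}=x_k-\gamma_ks_{k+1},\qquad \gamma_k=\operatorname*{argmin}_{\gamma\in\mathbb R}f(x_k-\gamma s_{k+1}).\tag{1}$$

Fix $p\ge2$ and $\mu,G>0$.

**Assumption 1.** *For all $x,y$ and all $g\in\partial f(x)$,*

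$$f(y)\ge f(x)+(g,y-x)+\mu\|y-x\|^p.\tag{2}$$

*In addition, $\|g\|\le G$ whenever $g\in\partial f(x)$ and $f(x)\le f(x_0)$.*

The case $p=2$ is strong convexity. Let $x^*$ be the minimizer, and put

$$\delta_k=f(x_k)-f(x^*),\qquad t_k=\|x_{k+1}-x_k\|,\qquad V=(G^p/\mu)^{1/(p-1)}.$$

By (1), some subgradient at $x_{k+1}$ is orthogonal to $s_{k+1}$. Together with (2) and $\delta_k\le G\|x_k-x^*\|$, this gives

$$\delta_k-\delta_{k+1}\ge\mu t_k^p,\qquad \mu\|x_k-x^*\|^p\le\delta_k\le V.\tag{3}$$

The following is Algorithm 2 of [5]. We call the iterations between two restarts a *cycle*.

**Algorithm 1: MA($\alpha_k$).** Given $x_0$ and parameters $\varepsilon_j,m_j\ge0$, set $k=0$ and perform the cycles $j=1,2,\dots$ as follows.

1. Reset $s_k=0$ and $\Sigma=0$.
2. Choose $g_k\in\partial f(x_k)$ with $(s_k,g_k)\le0$. Stop if $g_k=0$.
3. At the first iteration of the cycle, put $\beta_k=0$. Otherwise, choose $\alpha_k\in[0,1]$ and put $\beta_k=\alpha_k\max\{0,-(g_k,g_{k-1})\}/\|g_{k-1}\|^2$. Compute
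$$\tilde g_k=g_k+\beta_kg_{k-1},\qquad \lambda_k=\frac{1-(s_k,g_k)}{(\tilde g_k,g_k)},\qquad s_{k+1}=s_k+\lambda_k\tilde g_k.$$
4. Perform (1), add $\|g_k\|^{-2}$ to $\Sigma$, and increase $k$ by one.
5. End the cycle if $\Sigma^{-1/2}<\varepsilon_j$ or if the cycle has more than $m_j$ iterations. Otherwise, go to step 2.

We consider runs in which step 3 is defined, that is, $\tilde g_k\ne0$. This is automatic for $\alpha_k<1$. The values $\alpha_k$ may be chosen adaptively. The sequences $\varepsilon_j,m_j$ are fixed in advance, although they may depend on $p,\mu,G$ and on the iteration budget. Cycle $j$ has at most

$$T_j=\lfloor\min\{m_j,G^2/\varepsilon_j^2\}\rfloor+1\tag{4}$$

iterations, where $G^2/0=\infty$.

The *worst-case error* is the supremum of the error over all dimensions, all pairs $(f,x_0)$ satisfying Assumption 1, and all admissible subgradients. The symbols $c_p,C_p$ denote positive constants depending only on $p$.

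Replacing $f(x)$ by $af(bx)$, with $a,b>0$, changes $(G,\mu,V)$ to $(abG,ab^p\mu,aV)$. If the $\varepsilon_j$ are multiplied by $ab$, runs of Algorithm 1 are mapped to runs, and $\delta_k/V$ is unchanged.

## 3. An Upper Estimate for the Family

In the proofs of this section we normalize $G=\mu=1$. The first lemma shows that a long cycle cannot stay in one place.

**Lemma 1.** *Let Assumption 1 hold with $G=\mu=1$, and number the first $r$ iterations of a cycle by $0,\dots,r-1$. If $\delta_k\ge\theta>0$ and $t_k\le\theta/2$ for all $k<r$, then*

$$\sum_{k<r}t_k\ge\frac{\theta}{2\sqrt2}\Big(\sum_{k<r}\|g_k\|^{-2}\Big)^{1/2}-\|x_r-x^*\|.$$

**Proof of Lemma 1.** Direct substitution gives, as in [5] (Lemma 1),

$$(s_{k+1},g_k)=1,\qquad \|\tilde g_k\|^2\le(\tilde g_k,g_k)\le\|g_k\|^2.$$

In particular, $\lambda_k\ge\|g_k\|^{-2}$. Put $W_k=\sum_{i<k}\lambda_i(1+\beta_i)$. Since $(s_k,g_k)\le0$,

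$$\|s_{k+1}\|^2-\|s_k\|^2\le2\lambda_k\big((s_k,g_k)+\beta_k\big)+\lambda_k\big(1-(s_k,g_k)\big)\le2\lambda_k(1+\beta_k).$$

Hence $\|s_k\|^2\le2W_k$.

By convexity, $(g_k,x_k-x^*)\ge\theta$. For $k\ge1$ we also have $(g_{k-1},x_k-x^*)\ge\delta_{k-1}-t_{k-1}\ge\theta/2$. Therefore,

$$(s_{k+1},x_{k+1}-x^*)\ge(s_k,x_k-x^*)+\tfrac\theta2\lambda_k(1+\beta_k)-t_k\sqrt{2W_r}.$$

Summing from $s_0=0$ gives

$$\sqrt{2W_r}\,\|x_r-x^*\|\ge\tfrac\theta2W_r-\sqrt{2W_r}\sum_{k<r}t_k.$$

Divide by $\sqrt{2W_r}$ and use $W_r\ge\sum_{k<r}\|g_k\|^{-2}$. □

For the first $J$ cycles, define the *index of the schedule*:

$$h=\max\big\{K\in\mathbb N:\ \#\{j\le J:T_j\ge K\}\ge K^{p-1}\big\}.\tag{5}$$

For $p=2$, this is the largest $h$ such that at least $h$ of the numbers $T_j$ are at least $h$.

**Theorem 1.** *Under Assumption 1, for any $\alpha_k\in[0,1]$, the error of Algorithm 1 after $J$ cycles is at most*

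$$V\,(256/h)^{p/(2(p-1))}.$$

**Proof of Theorem 1.** Suppose that the final error is larger. Then every error $\delta$ in the run satisfies

$$\delta^{1/p}\le\delta\sqrt h/16.\tag{6}$$

In each cycle with $T_j\ge h$, consider the first $h$ iterations, or the whole cycle if it is shorter. On this segment $\sum\|g_k\|^{-2}\ge h/2$. This is clear if it has $h$ iterations. Otherwise $h\ge2$, and the cycle ended because $\Sigma>\varepsilon_j^{-2}\ge h-1$.

Let $\delta$ and $\delta'$ be the errors at the beginning and end of the segment. We claim that

$$\delta-\delta'\ge A\delta^p,\qquad A=16^{-p}h^{1-p/2}.\tag{7}$$

If $\delta'\le\delta/2$, this follows from $\delta\le1$. If some $t_k>\delta/4$, it follows from (3). In the remaining case, Lemma 1 with $\theta=\delta/2$, together with (3) and (6), gives

$$\sum t_k\ge\delta\sqrt h/8-\delta^{1/p}\ge\delta\sqrt h/16.$$

By (3) and Hölder's inequality, $\delta-\delta'\ge h^{1-p}(\sum t_k)^p\ge A\delta^p$.

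Inequality (7) implies $(\delta')^{1-p}\ge\delta^{1-p}+A$. There are at least $h^{p-1}$ segments, and the error never increases. The final error thus satisfies $\delta^{1-p}\ge16^{-p}h^{p/2}$, contrary to our supposition. □

## 4. Correlation with Conjugate Gradient and Limited-Memory Methods

The lower bound uses only one property of Algorithm 1, the one behind its equivalence to the CGM in [5]. Let $f$ be differentiable and $g_k=\nabla f(x_k)$. In a cycle starting at iteration $q$, put

$$\bar s_{k+1}=\sum_{i=q}^k g_i/\|g_i\|^2.$$

**Definition 1.** *Let $\ell\ge2$ be an integer. A restarted method of the form (1) is called $\ell$-conjugate if it takes step $k$ along $-\bar s_{k+1}$ whenever both of the following hold:*

- *the earlier steps of the cycle were nonzero steps along $-\bar s_{q+1},\dots,-\bar s_k$;*
- *any two of $g_q,\dots,g_k$ whose indices differ by $1,\dots,\ell-1$ are orthogonal.*

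The formulas for the methods in the next lemma can be found in [16]. The calculation is the classical one for quadratics.

**Lemma 2.** *With exact line search, Algorithm 1 and the Fletcher–Reeves, Polak–Ribière–Polyak, Hestenes–Stiefel and Dai–Yuan methods are $2$-conjugate. L-BFGS is $\ell$-conjugate if it stores at most $\ell-1$ pairs, uses positive multiples of the identity as initial matrices, and clears its memory at restarts.*

**Proof of Lemma 2.** All these methods begin a cycle along $-g_q$. For $k>q$, exact line search gives $(g_k,\bar s_k)=0$ and $(g_{k-1},\bar s_k)=1$.

In Algorithm 1 we obtain $\beta_k=0$ and $s_{k+1}=\bar s_{k+1}$. In the four CGMs, the relation $(g_k,g_{k-1})=0$ reduces the conjugacy parameter to $\|g_k\|^2/\|g_{k-1}\|^2$. By induction, their direction is $-\|g_k\|^2\bar s_{k+1}$.

For L-BFGS, write the stored pairs as $a_i=x_{i+1}-x_i$ and $y_i=g_{i+1}-g_i$, where $i\ge k-\ell+1$. The vector $g_k$ is orthogonal to $\bar s_k$ and to $g_i,\dots,g_{k-1}$. It is therefore orthogonal to every stored $a_i$, and to every stored $y_i$ except the last. Since $(a_i,g_k)=0$, a BFGS update of a matrix $H$ satisfies

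$$H^+g_k=Hg_k-a_i\,(y_i,Hg_k)/(y_i,a_i).$$

Thus only the last update changes $Hg_k$. The result is a positive multiple of $g_k+\|g_k\|^2\bar s_k=\|g_k\|^2\bar s_{k+1}$. □

## 5. Construction of the Worst-Case Function

Put

$$\Lambda_p(t)=\int_1^{\max\{1,t\}}r^{-p/2}\,dr.$$

In this section, $T_1,\dots,T_J$ are arbitrary positive integers and $N=\sum_jT_j$.

**Theorem 2.** *For every $p\ge2$ there are constants $c_p>0$ and $G_p\ge1$ with the following property. Let $\ell\ge2$, and let a real number $K\ge1$ satisfy*

$$\sum_{j=1}^J\Lambda_p\Big(\frac{T_j}{\ell K}\Big)\le K^{p-1}.\tag{8}$$

*For any $\mu,G>0$, there is a pair $(f,x_0)$ satisfying Assumption 1, with $f\in C^1(\mathbb R^n)$ and $n\le N+2$, on which all $\ell$-conjugate methods with cycle lengths $T_1,\dots,T_J$ have the same iterates. These iterates satisfy $\|\nabla f(x_k)\|=G/G_p$ for $k\le N$, and*

$$\delta_N\ge c_pV(\ell K)^{-p/(2(p-1))}.$$

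The idea is to let the method move only as much as Lemma 1 requires. In each cycle it nearly stands still for a number of iterations of order $\ell K$. Afterwards it takes short steps along a curve on which $f$ is nearly constant. We construct in turn the curve, a polygon near it, the gradients, and the function.

Replacing $K$ by $16K$ preserves (8), so we assume $K\ge16$. We work in a Hilbert space $\mathcal H$ containing $L^2(\mathbb R)$ and infinitely many further orthogonal directions. We pass to a finite-dimensional subspace at the end.

**The curve.** Let $Y(\sigma)\in L^2(\mathbb R)$ be the function $t\mapsto e^{-(t-\sigma)^2}$, normalized to unit length. Then

$$(Y(\sigma),Y(\sigma'))=e^{-(\sigma-\sigma')^2/2}.\tag{9}$$

In particular, $\|Y'\|=1$, $\|Y''\|=\sqrt3$ and $(Y,Y')=(Y',Y'')=0$.

A restart requires a sharp turn, so we add corners to this curve. For $L\ge5$, put

$$\varphi(w)=4w^3-\tfrac52w^4,\qquad y(t)=L\,\varphi\big((1-|t|/L)_+\big).$$

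We have $0\le y\le3L/2$, $|y'|\le2.56$ and $|y''|\le6/L$. At zero, $y'$ jumps from $2$ to $-2$, while $y''$ extends to a Lipschitz function on $\mathbb R$. Given a finite set $\Theta\subset\mathbb R$ with gaps of at least $2L$, define

$$X(\sigma)=Y(\sigma)+\sum_{\theta\in\Theta}y(\sigma-\theta)E_\theta,$$

where the $E_\theta$ are orthonormal and orthogonal to $L^2(\mathbb R)$. At points of $\Theta$, we define $X''$ by continuity. Let $\nu(\sigma)$ be the component of $-X''(\sigma)$ orthogonal to the left derivative $X'(\sigma-)$.

**Lemma 3.** *For a sufficiently large absolute constant $L$, the following hold.*

*(a) $\|\nu(\sigma)\|\le1.9$ and $(\nu(\sigma),X(\sigma))\ge1/20$.*

*(b) If $|\sigma-\sigma'|\ge1/4$, then $(\nu(\sigma),X(\sigma)-X(\sigma'))\ge1/20$.*

*(c) If $|\sigma-\sigma'|\le1/4$, then $(\nu(\sigma),-X''(\sigma'))\ge2$. If also $\sigma'\in\Theta$, then $(\nu(\sigma),E_{\sigma'})\ge1/L$.*

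*(d) For $\theta\in\Theta$, the vector $U=-X'(\theta+)$ has norm $\sqrt5$ and satisfies*

$$(U,X(\theta))\ge3,\qquad (U,X(\theta)-X(\sigma'))\ge3\min\{1,|\theta-\sigma'|\}.$$

**Proof of Lemma 3.** We first show that

$$y''(t)\,(y(t)-a)\le\tfrac23\big(1+y'(t)^2\big)\qquad\text{for }0\le a\le3L/2.\tag{10}$$

For $0\le w\le4/5$ we have $\varphi''\ge0$ and $2\varphi'^2-3\varphi\varphi''=w^5(60-25w)\ge0$, which gives (10). For $4/5\le w\le1$ we have $-6\le\varphi''\le0$, $\varphi\ge1$ and $\varphi'\ge2$. The left side of (10) is then at most $3$, and the right side is at least $10/3$.

Let $y$ and $E$ refer to the point of $\Theta$ nearest to $\sigma$. Then

$$\nu(\sigma)=-Y''+\frac{y'y''}{1+y'^2}\,Y'-\frac{y''}{1+y'^2}\,E.\tag{11}$$

The last two terms have norm $O(1/L)$. With $u=\sigma-\sigma'$, formula (9) gives

$$(-Y''(\sigma),Y(\sigma)-Y(\sigma'))=1-(1-u^2)e^{-u^2/2}\ge\min\{1,u^2\}.$$

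In the scalar product in (b), the second term of (11) contributes $O(1/L)$. The third contributes $O(1/L)$ if $|u|\le1$, and always at least $-2/3$, by (10). The total is at least $1/16-O(1/L)$, which proves (b). Part (a) follows in the same way from $(-Y'',Y)=1$ and (10) with $a=0$.

For $|u|\le1/4$,

$$(Y''(\sigma),Y''(\sigma'))=(3-6u^2+u^4)e^{-u^2/2}>2.5.$$

Also, $-\varphi''/(1+\varphi'^2)\to6/5$ as $w\to1$. These two facts and (11) prove (c).

Finally, $U=-Y'(\theta)+2E_\theta$, so $(U,X(\theta))=3L$. With $u=\theta-\sigma'$, we have $|(Y'(\theta),Y(\sigma'))|\le\min\{1,|u|\}$ and $y(0)-y(u)\ge2\min\{1,|u|\}$. This proves (d). □

**The polygon.** Fix this $L$. Fix also a function $\psi\ge0$ that is smooth on $(0,\infty)$, equals $t$ on $[0,1]$, and vanishes outside $[0,2]$. From now on, constants in $O(\cdot)$ depend only on $L$ and $\psi$. Let $\omega>0$ be a sufficiently small absolute constant, and put

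$$B=\omega^{-4},\qquad T_*=\big\lceil(L+\sqrt{2B})^2\ell K\big\rceil.$$

Call a cycle *long* if its length is at least $T_*$, and *short* otherwise. To avoid endpoint cases, add one auxiliary long cycle before the schedule and one after it.

A long cycle of length $T$ receives one edge for each of the numbers $T/\ell,\ T/\ell-1,\dots$ that is at least $BK$. These numbers are the *labels* of its edges, and we arrange them in increasing order. Concatenate the edges of all long cycles, and let $\rho_i$ be the label of edge $i$, which joins vertices $i-1$ and $i$. Put

$$\Delta_i=(K\rho_i)^{-1/2},\qquad \sigma_i=\Delta_1+\dots+\Delta_i,\qquad \bar\Delta_i=(\Delta_i+\Delta_{i+1})/2.$$

An interior vertex is a *corner* if its two edges belong to different cycles. Otherwise it is *regular*, and then $\rho_{i+1}=\rho_i+1$. The sum of the $\Delta_i$ over one long cycle is at least

$$K^{-1/2}\int_{2BK}^{T_*/\ell}r^{-1/2}\,dr\ge2L.$$

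We may therefore take $\Theta$ to be the set of values $\sigma_i$ at the corners.

For each regular vertex $r$, take a new orthonormal direction $e_r$ and a number $0\le\zeta_r\le3\rho_r^{-1/2}$, to be chosen below. Define

$$Z(\sigma)=\sum_r\zeta_r\psi(\sigma-\sigma_r)e_r,\qquad z_i=X(\sigma_i)-Z(\sigma_i),\qquad v_i=\frac{z_{i-1}-z_i}{\Delta_i}.$$

Since $\rho_r\ge BK$,

$$\Delta_r\le\omega^2,\qquad \zeta_r^2\le9\omega^2\Delta_r.\tag{12}$$

Thus the sum of $\zeta_r^2$ over any parameter interval of length $4$ is $O(\omega^2)$. It follows that $Z$, and its first two derivatives between grid points, have norm $O(\omega)$.

Write $d_{i,m}=\min\{1,|\sigma_i-\sigma_m|\}$. For an absolute constant $C\ge1$, we obtain

$$\|z_i\|\le C,\qquad \|z_i-z_m\|\le Cd_{i,m},\qquad \|Z(\sigma_i)-Z(\sigma_m)\|=O(\omega d_{i,m}).\tag{13}$$

Moreover, $v_i=-X'(\sigma_i-)+O(\omega)$ and $v_{i+1}=-X'(\sigma_i+)+O(\omega)$. Taylor's formula on the two edges at an interior vertex gives

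$$v_{i+1}-v_i=\bar\Delta_iA_i+\begin{cases}\zeta_ie_i,&i\text{ regular},\\4E_{\sigma_i},&i\text{ a corner}.\end{cases}\tag{14}$$

Here the last term is the jump of $Z'-X'$, and $A_i$ is a weighted mean of $Z''-X''$ over the two edges. Hence $A_i=-X''(\sigma_i)+O(\omega)$. The $e_r$-coordinates of $v_i$ and $A_i$ are $O(\zeta_r)$, and they vanish for $r\ge i$.

Let $\nu_i$ be the component of $A_i$ orthogonal to $v_i$. Then

$$\nu_i=\nu(\sigma_i)+O(\omega),\qquad \|\nu_i\|\le2,\qquad (\nu_i,e_r)=O(\zeta_r).\tag{15}$$

We now choose the $\zeta_i$ in increasing order of $i$. At a regular vertex, (14) gives the orthogonal decomposition

$$v_{i+1}=\kappa_i\frac{v_i}{\|v_i\|}+\bar\Delta_i\nu_i+\zeta_ie_i,\qquad \tfrac12\le\kappa_i\le3,$$

where $\kappa_i$ and $\nu_i$ depend only on earlier choices. Since $K\ge16$, we have $\bar\Delta_i^2\|\nu_i\|^2\le1/(4\rho_i)$. We can therefore set

$$\zeta_i=\big(\kappa_i^2/\rho_i-\bar\Delta_i^2\|\nu_i\|^2\big)^{1/2}\in[0,3\rho_i^{-1/2}].$$

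Put $S_i=\sqrt{\rho_i}\,v_i/\|v_i\|$. At every regular vertex, our choice gives

$$S_{i+1}=S_i+Q_i,\qquad Q_i=\frac{\sqrt{\rho_i}}{\kappa_i}(\bar\Delta_i\nu_i+\zeta_ie_i),\qquad \|Q_i\|=1,\qquad Q_i\perp S_i.\tag{16}$$

This is exactly a Kaczmarz update with the unit vector $Q_i$. To use such vectors as gradients, we must show that they support the polygon. Say that $g$ has *margin $\eta$ at vertex $i$* if

$$(g,z_i)\ge\eta,\qquad (g,z_i-z_m)\ge\eta\,d_{i,m}d_{i-1,m}\quad\text{for all }m.\tag{17}$$

**Lemma 4.** *For sufficiently small $\omega$, the following hold at every interior vertex $i$.*

*(a) The vector $\nu_i$ has margin $1/40$.*

*(b) If $i$ is regular, then $Q_i$ has margin $1/(240\sqrt K)$.*

*(c) If $i$ is a corner and $u=v_{i+1}/\|v_{i+1}\|$, then every vector within distance $\omega$ of $u$ has margin $1$. Also, $(\nu_i/\|\nu_i\|,u)\ge1/(3L)$.*

**Proof of Lemma 4.** In (a), the first inequality of (17) and the case $|\sigma_m-\sigma_i|\ge1/4$ follow from Lemma 3(a,b), (13) and (15).

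For the other case, let $r$ be an interior vertex with $|\sigma_r-\sigma_i|\le1/4$. By Lemma 3(c), $(\nu_i,A_r)\ge2-O(\omega)$. If $r$ is regular, then (12) and (15) give $(\nu_i,\zeta_re_r)=O(\omega^2\bar\Delta_r)$. If $r$ is a corner, then $(\nu_i,4E_{\sigma_r})\ge2/L$. In both cases, (14) yields

$$(\nu_i,v_{r+1}-v_r)\ge\bar\Delta_r.$$

Let $\bar\sigma_r=(\sigma_{r-1}+\sigma_r)/2$, so that $\bar\sigma_{r+1}-\bar\sigma_r=\bar\Delta_r$. Suppose that $|\sigma_m-\sigma_i|\le1/4$, and recall that $(\nu_i,v_i)=0$. On the edges between vertices $i$ and $m$, the product $(\nu_i,v_r)$ is then at least $\bar\sigma_r-\bar\sigma_i$ for $r\ge i$, and at most this number for $r\le i$. Multiplying by $\Delta_r$ and summing in the appropriate direction, we get

$$(\nu_i,z_i-z_m)\ge\int_{\sigma_i}^{\sigma_m}(\sigma-\bar\sigma_i)\,d\sigma=\tfrac12(\sigma_m-\sigma_i)(\sigma_m-\sigma_{i-1})\ge\tfrac12d_{i,m}d_{i-1,m}.$$

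This proves (a).

For (b), the coefficient of $\nu_i$ in (16) is at least $1/(6\sqrt K)$. In addition, $(e_i,z_i)=0$ and $(e_i,z_i-z_m)=\zeta_i\psi(\sigma_m-\sigma_i)\ge0$.

In (c), a vector within distance $\omega$ of $u$ equals $U/\sqrt5+O(\omega)$. By Lemma 3(d) and (13), it has margin $3/\sqrt5-O(\omega)\ge1$. Finally, the estimates above give $(\nu_i,v_{i+1})=(\nu_i,v_{i+1}-v_i)\ge2/L$, while $\|\nu_i\|\,\|v_{i+1}\|\le6$. □

**The gradients.** We next assign iterations to vertices. Zero steps are allowed for the moment. The gradients may lie in a larger space containing $\mathcal H$, and (17) depends only on their projections onto $\mathcal H$.

**Lemma 5.** *There are unit vectors $g_0,\dots,g_N$ and points $x_0,\dots,x_N$, running through the vertices from the first corner to the last, with the following properties. For $k<N$, let $s_{k+1}$ be the sum of the $g_i$ with $i\le k$ in the cycle containing $k$.*

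*(a) $x_{k+1}=x_k-\gamma_ks_{k+1}$ with $\gamma_k\ge0$. Moreover, $(g_k,s_{k+1})=1$ and $(g_{k+1},s_{k+1})=0$.*

*(b) Within a cycle, vectors $g_k$ whose indices differ by $1,\dots,\ell-1$ are orthogonal.*

*(c) Every $g_k$ has margin $\eta=c/\sqrt{\ell K}$ at its vertex, where $c\in(0,1)$ is an absolute constant.*

*(d) If iterations $k<k'$ have the same vertex, then $(g_{k'},s_{k+1})\le1/2$.*

**Proof of Lemma 5.** Identify $\mathcal H$ with the diagonal of $\mathcal H^\ell$ through the isometry $z\mapsto\ell^{-1/2}(z,\dots,z)$. Adjoin an infinite-dimensional space $\mathcal W$ orthogonal to $\mathcal H^\ell$.

*Regular vertices.* To a regular vertex $i$, assign in this order the $\ell$ vectors

$$(Q_i,0,\dots,0),\ (0,Q_i,\dots,0),\ \dots,\ (0,\dots,0,Q_i).$$

They are orthonormal and orthogonal to $S_i$. By (16), they change the running sum from $\sqrt\ell\,S_i$ to $\sqrt\ell\,S_{i+1}$. Each projects onto $Q_i/\sqrt\ell$, so it has margin $1/(240\sqrt{\ell K})$.

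*The beginning of a long cycle.* Let the cycle start at the corner $i$. The number $b=\ell\rho_{i+1}$ is an integer, and $B\ell K\le b\le2B\ell K\le T_*$. With $u$ as in Lemma 4(c), put

$$\hat\nu=\frac{\nu_i}{\|\nu_i\|},\qquad \tau_0=\frac1{\sqrt b\,(\hat\nu,u)},\qquad \xi=\tau_0\hat\nu-\frac u{\sqrt b}.$$

Then $b^{-1/2}\le\tau_0\le3Lb^{-1/2}\le1/2$, $\xi\perp u$ and $\|\xi\|\le\tau_0$. Define $a\in\mathbb R^b$ by $a_1=1$, by $a_t=-1/(b-\ell-1)$ for $2\le t\le b-\ell$, and by $a_t=0$ for the last $\ell$ indices. Put

$$P_t=u/\sqrt b+a_t\xi,\qquad t=1,\dots,b.$$

The Gram matrix of these vectors is $\Gamma=\mathbf 1\mathbf 1^T/b+\|\xi\|^2aa^T$. Since $a\perp\mathbf 1$ and $\|a\|^2\le2$, the matrix $I-\Gamma$ is positive semidefinite and annihilates $\mathbf 1$. Choose $w_1,\dots,w_b\in\mathcal W$ with Gram matrix $I-\Gamma$.

The vectors $P_t+w_t$ are orthonormal, and their sum is $\sqrt b\,u=\sqrt\ell\,S_{i+1}$. Assign them to the corner as the first $b$ gradients of the cycle. Together with those at its regular vertices, the cycle now has exactly its prescribed number of gradients.

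We have $P_1=\tau_0\hat\nu$ and $\|P_t\|\le\tau_0$. For $t\ge2$, we have $\|\sqrt b\,P_t-u\|\le6L/b\le\omega$. By Lemma 4, all these gradients have margin $1/(80\sqrt b)$.

The last $\ell$ of them have $P_t=u/\sqrt b$, so they are orthogonal to the gradients at the next vertex. Gradients at regular vertices that are fewer than $\ell$ positions apart occupy different components of $\mathcal H^\ell$. This proves (b) for long cycles.

*Short cycles.* Assign all short cycles between two consecutive long cycles to their common corner, before the $b$ gradients just constructed. Let their total length be $R$. Put

$$\tau=\frac1{6T_*\tau_0}\le\tau_0,\qquad \tau_1=\dots=\tau_R=\tau,\qquad \tau_{R+1}=\tau_0.$$

Let $\Gamma'$ be the matrix of order $R+1$ with entries $\tau_r\tau_m$ for $|r-m|\le T_*$ and zeros elsewhere. Its row sums are at most $(2T_*+1)\tau\tau_0+\tau_0^2\le3/4$. Hence $I-\Gamma'$ is the Gram matrix of some $w'_1,\dots,w'_{R+1}\in\mathcal W$.

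Since $\|w_1\|^2=1-\tau_0^2$, we may take $w'_{R+1}=w_1$. We place the other $w'_r$ in the span of $w_1$ and new directions orthogonal to all $w_t$.

The vectors $o_r=\tau_r\hat\nu+w'_r$ have unit length, and distinct ones at most $T_*$ positions apart are orthogonal. Use $o_1,\dots,o_R$ as the gradients of the short cycles. The vector $o_{R+1}$ is the first gradient of the following long cycle. The new gradients have margin $\tau/80$, and $\tau\ge\sqrt b/(18LT_*)$ is at least an absolute constant times $(\ell K)^{-1/2}$. This completes (b) and (c).

*Properties (a) and (d).* The running sum on leaving vertex $i$ is a positive multiple of $z_i-z_{i+1}$. Within a cycle, each gradient is orthogonal to the preceding running sum. This also holds across a restart. After a short cycle, it follows from the orthogonality of the $o_r$. After a long cycle, it holds because the first gradient at the corner projects onto a multiple of $\nu_i\perp v_i$. This proves (a).

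In (d), the product is zero if $k$ and $k'$ belong to the same cycle. Otherwise $k$ belongs to a short cycle, and $s_{k+1}$ is a sum of fewer than $T_*$ vectors $o_r$ with $r\le R$. For $m>r$ we have $(o_m,o_r)\le\tau\tau_0$, and for every $t$,

$$(P_t+w_t,o_r)\le\tau\|P_t\|+\frac{|(w_1,w'_r)|}{\|w_1\|}\le3\tau\tau_0=\frac1{2T_*}.$$

Summing proves (d). We take $g_N$ to be the first gradient of the final auxiliary cycle and discard the other auxiliary gradients. □

It remains to interpolate a function through these data.

**Proof of Theorem 2.** *Values at the vertices.* Let $\Omega=\max\{1,\sum\Delta_i^p\}$, where the sum runs over the edges between the first and last corners. Every label is at least $K+1$, so

$$\sum\Delta_i^p\le K^{-p/2}\sum_{j\text{ long}}\int_K^{T_j/\ell}r^{-p/2}\,dr\le K^{1-p}\sum_{j=1}^J\Lambda_p\Big(\frac{T_j}{\ell K}\Big).$$

Thus (8) gives $\Omega=1$, a fact that we use only in the last step. Put

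$$\lambda=\frac\eta{4\Omega},\qquad \mu_0=\frac\lambda{(2C)^p}.$$

Set $F_i=0$ at the first corner, and $F_i=F_{i-1}-\lambda\Delta_i^p$ up to the last corner. Then $-\eta/4\le F_i\le0$. For distinct vertices $i,m$ in this range, we claim that

$$F_i-F_m+\mu_0\|z_i-z_m\|^p<\eta\,d_{i,m}d_{i-1,m}.\tag{18}$$

Write $d=d_{i,m}$. By (13), the norm term is at most $\lambda(d/2)^p\le\eta d^2/16$. There are three cases.

- If $m>i$, then $F_i-F_m\le\min\{\eta/4,\lambda(\sigma_m-\sigma_i)^p\}\le\eta d^2/4$, while $d_{i-1,m}\ge d$.
- If $m<i$ and $\sigma_i-\sigma_m\ge2\Delta_i$, then $F_i<F_m$ and $d_{i-1,m}\ge d/2$.
- If $m<i$ and $\sigma_i-\sigma_m<2\Delta_i$, then $\lambda(d/2)^p<\lambda\Delta_i^p\le F_m-F_i$, so the left side is negative.

This proves (18).

Let $f_k$ be the value $F_i$ at the vertex of iteration $k$. Define

$$q_k(x)=f_k+(g_k,x-x_k)+\mu_0\|x-x_k\|^p,\qquad 0\le k\le N,$$

$$q_{N+1}(x)=-\eta+\mu_0\|x\|^p+(\|x\|-C)_+^2.$$

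By (17) and (18),

$$q_k(x_{k'})<f_{k'}\tag{19}$$

whenever $k$ and $k'$ have different vertices. It also holds for $k=N+1$, since $q_{N+1}(x_{k'})\le-15\eta/16$. By (17), $q_k(0)\le-15\eta/16$ for all $k$.

*Removal of zero steps.* Let $\vartheta>0$ be small. Replace every $\gamma_k=0$ by $\vartheta^{k+1}$, and for each such $k$ lower all values $f_{k'}$ with $k'>k$ by $\frac34\vartheta^{k+1}$. Keep $x_0$, the gradients and the other $\gamma_k$, and recompute the points and the functions $q_k$.

The strict inequalities already proved persist for small $\vartheta$. If $k<k'$ had the same vertex, then Lemma 5(a,d) gives

$$q_k(x_{k'})-f_{k'}=\big(\tfrac34-1+o(1)\big)\vartheta^{k+1}<0,$$

$$q_{k'}(x_k)-f_k=\big((g_{k'},s_{k+1})-\tfrac34+o(1)\big)\vartheta^{k+1}<0.$$

We can thus fix $\vartheta$ so that all steps are nonzero, (19) holds for all $k\ne k'$, and

$$f_N>-\eta/3,\qquad \max_kq_k(0)<-7\eta/8.$$

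*The function.* Restrict all functions to the span of $x_0,g_0,\dots,g_N$. It contains the iterates and has dimension at most $N+2$. Let $\Phi$ be the convolution of the maximum function on $\mathbb R^{N+2}$ with a smooth even probability density supported in a small ball. Put

$$f(x)=\Phi\big(q_0(x),\dots,q_{N+1}(x)\big).$$

The function $\Phi$ is smooth and convex, it is at least the maximum, and its partial derivatives are nonnegative with sum one. If the ball is small enough, then (19) gives $f=q_k$ near $x_k$, and $f(0)\le-5\eta/6$. Hence

$$f(x_k)=f_k,\qquad \nabla f(x_k)=g_k,\qquad f(x_N)-f(0)\ge\eta/2.\tag{20}$$

The function $\|x\|^p$ satisfies (2) with constant $2^{2-p}$ ([17], Lemma 4). Therefore every $q_k$ satisfies (2) with constant $2^{2-p}\mu_0$. So does $f$, because

$$f(x')-f(x)\ge\sum_k\partial_k\Phi\cdot\big(q_k(x')-q_k(x)\big).$$

Since $f\ge q_{N+1}$ and $f(x_0)=0$, the initial level set lies in the ball $\|x\|\le C+1$. On that ball,

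$$\|\nabla f\|\le G_p:=2+p(2C+2)^{p-1}.$$

By Lemma 5(a) and strict convexity, $x_{k+1}$ is the unique minimizer of $f$ on the line through $x_k$ with direction $s_{k+1}$. By Lemma 5(b) and induction, every $\ell$-conjugate method with the given cycle lengths generates $x_0,\dots,x_N$.

*Scaling.* As $\Omega=1$, the constant in (2) equals $c_p\eta$. For this function, therefore, $V=C_p\eta^{-1/(p-1)}$. By (20), the ratio $\delta_N/V$ is at least a constant times $\eta^{p/(p-1)}$, which has the required order in $\ell K$. Passing to $af(bx)$ gives any prescribed $\mu$ and $G$. It preserves this ratio, the exact line searches and all orthogonality relations. □

## 6. The Convergence Rate of the Methods

The following theorem is the main result.

**Theorem 3.** *Consider Algorithm 1 under Assumption 1, with any rule for $\alpha_k\in[0,1]$ and with $\varepsilon_j,m_j$ fixed in advance.*

*(a) For every choice of these parameters and every $N\ge1$, the worst-case error after $N$ iterations is at least*

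$$c_pV\,N^{-1/(2(p-1))}.$$

*(b) If $m_j=j^{1/(p-1)}$ and $\varepsilon_j\le G/\sqrt{m_j}$, then for every $N\ge1$ the error is at most*

$$C_pV\,N^{-1/(2(p-1))}.$$

*(c) Let the numbers $T_1,\dots,T_J$ in (4) be finite, and let $h$ be their index (5). If $p>2$, the worst-case error after $J$ cycles lies between $c_pVh^{-p/(2(p-1))}$ and $C_pVh^{-p/(2(p-1))}$. If $p=2$, it lies between*

$$\frac{c_2G^2}{\mu h\,(1+\ln\max_jT_j)}\qquad\text{and}\qquad\frac{256\,G^2}{\mu h}.$$

In particular, the best guarantee for the family on strongly convex functions is of order $G^2/(\mu\sqrt N)$. It is attained by $m_j=j$ and $\varepsilon_j=0$, a choice that requires neither $\mu$ nor $G$.

**Proof of Theorem 3.** As long as all gradients have norm $G/G_p$, the cycles of Algorithm 1 have the predetermined lengths

$$T'_j=\lfloor\min\{m_j,G^2/(G_p\varepsilon_j)^2\}\rfloor+1\le T_j.$$

By Lemma 2, Algorithm 1 therefore follows the trajectory that Theorem 2 provides for these lengths and $\ell=2$.

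For (a), truncate the lengths $T'_j$ so that their sum is $N$. Since $\Lambda_p(t)\le t$, condition (8) holds with $K=N^{1/p}$.

For (b), we have $j^{1/(p-1)}\le T_j\le2j^{1/(p-1)}$. Thus $J=\lfloor(N/2)^{(p-1)/p}\rfloor$ cycles are completed within $N$ iterations. The cycles with $j\ge J/2$ show that $h\ge\lfloor(J/2)^{1/(p-1)}\rfloor$, which is at least $c_pN^{1/p}$ for $N\ge C_p$. Apply Theorem 1, and use $\delta_N\le V$ for smaller $N$.

The upper bounds in (c) are Theorem 1. For the lower bounds, (5) shows that fewer than $(h+1)^{p-1}$ of the $T'_j$ exceed $h$. If $K\ge h+1$, only these contribute to (8). Each contributes at most $M$, where $M=\max\{1,2/(p-2)\}$ for $p>2$ and $M=1+\ln\max_jT_j$ for $p=2$. Hence (8) holds with $K=M(h+1)$. □

The same construction limits what a longer memory can achieve. It also shows what happens without restarts or without a quantitative convexity assumption.

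**Theorem 4.** *Consider an $\ell$-conjugate method with restart times fixed in advance, or Algorithm 1 with $\ell=2$. Let $N\ge\ell$.*

*(a) Under Assumption 1, the worst-case error after $N$ iterations is at least $c_pV\ell^{-1/2}N^{-1/(2(p-1))}$.*

*(b) If there are no restarts, this error is at least $c_2V/(\ell(1+\ln N))$ for $p=2$. For $p>2$ it is at least $c_pV\ell^{-p/(2(p-1))}$, independently of $N$.*

*(c) For any $G,D>0$, there are a strictly convex $C^1$ function and a starting point with $\delta_N\ge cGD/\sqrt\ell$, where $c>0$ is absolute. The initial level set has diameter at most $D$, and the gradients on it have norm at most $G$.*

**Proof of Theorem 4.** For Algorithm 1, use the lengths $T'_j$ above. In all cases, truncate the schedule at $N$ iterations.

For (a), apply Theorem 2 with $K=(N/\ell)^{1/p}$. For (b), there is one cycle. Take $K=1+\ln N$ if $p=2$, and $K=\max\{1,2/(p-2)\}$ if $p>2$.

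For (c), carry out the construction with $p=2$ and $K=16$, without requiring (8). The value of $\Omega$ affects the constant in (2), which remains positive. The bound $\eta/2$ in (20), the gradient bound $G_2$ and the diameter bound $2C+2$ do not depend on $\Omega$. Rescaling gives the claim. □

Part (c) shows that the convergence theorem of [5] for strictly convex functions cannot be supplemented by a rate depending only on $G$, $D$ and the prescribed parameters.

**Note 1.** Exact line search by itself does not cause the loss in Theorem 3. This follows from a known technique, in which the line search is coupled with an auxiliary sequence [18,19] and the accuracy is halved in stages [13]. Suppose that the current error is at most $\delta$, and let $z$ be the current point. Repeatedly minimize $f$ on a line through the current point and $z$, take a subgradient $g$ at the minimizer orthogonal to that line, and replace $z$ by $z-\delta g/(2G^2)$.

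While the error exceeds $\delta/2$, we have $(g,z-x^*)\ge\delta/2$, so $\|z-x^*\|^2$ decreases by at least $\delta^2/(4G^2)$. By (3), the stage takes at most $1+4(V/\delta)^{2(p-1)/p}$ iterations. This method of the form (1) reaches accuracy $\epsilon\le V$ in $O((V/\epsilon)^{2(p-1)/p})$ iterations. By Theorem 3, the worst case of Algorithm 1 requires order $(V/\epsilon)^{2(p-1)}$ as $\epsilon/V\to0$.

## 7. Conclusions

We found the best dimension-free rate that the family of [5] can attain on Lipschitz uniformly convex functions, with exact line search and restart parameters fixed in advance. Its iteration complexity is the $p$-th power of the optimal one, and an explicit restart schedule attains it. The lower bound also covers four classical CGMs and L-BFGS with fixed memory, under exact line search and prescribed restarts.

The lower bound does not cover fixed dimension, a prescribed Lipschitz constant of the gradient, or restart tests that use step lengths or function values. Nor does it cover the inexact line search used in the numerical implementation of [5]. For $p=2$, a logarithmic gap remains in the estimate for an individual schedule, although the order for the best schedule is exact.
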